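# On the recovery of piecewise constant images from an optimal number of Gaussian measurements by an annealed graph Laplacian iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method IRMGL+Ψ of Bajpai, Mittal and Giri adds to each Landweber step a graph Laplacian whose Gaussian weights are recomputed from the current iterate. Its known theory gives convergence to some solution of the operator equation. We show that the graph can select the true image when the equation is highly underdetermined. We keep the form of the update, but use constant step sizes, a geometrically decreasing bandwidth, and a discrepancy principle that includes the graph energy. For geometric weights that decay like a suitable power of the dyadic distance, the iteration recovers, with high probability, every image with $n$ pixels and at most $s$ jumps from $Cs\log(en/s)$ Gaussian measurements. The initial reconstructor Ψ is arbitrary, and no condition is placed on the size or position of the jumps. Convergence is geometric for exact data, and the error is $O(\delta)$ at noise level $\delta$. This number of measurements has optimal order, whereas total variation minimization is shown to need at least order $s\log^{3/2}(n/s)$ when $n/s$ is large. For the original graph of bounded radius, we obtain the same recovery from order $\sqrt{sn}\log n$ Gaussian measurements.

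## 1. Introduction

We consider the linear equation
$$Au=v,\qquad A:\mathcal U\simeq\mathbb R^n\to\mathcal V\simeq\mathbb R^m,\tag{1.1}$$
where $u$ is a square image and $m$ may be much smaller than $n$. The task is to approximate a fixed image $u^\dagger$ from data $v^\delta$ with
$$\|v^\delta-Au^\dagger\|\le\delta.\tag{1.2}$$
Since $A$ has a kernel, prior information is needed. We assume that $u^\dagger$ has at most $s$ *jumps*, that is, pairs of adjacent pixels with different values.

Two kinds of methods have recovery guarantees for this model.

- **Total variation (TV) minimization.** For Gaussian matrices, order $s\log^3n$ measurements suffice, and fewer suffice for specially structured matrices [8, 19].
- **Combinatorial methods.** Xu and Fan [21] reach order $s\log(en/s)$ by solving graph cut problems over a quantized set of gray levels. Model-based compressed sensing [4] uses projections onto wavelet trees.

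Graph-based methods instead build the regularizer from an approximation of the image. In graphLa+Ψ [5], this approximation is $\Psi(v^\delta)$ for some reconstructor $\Psi:\mathcal V\to\mathcal U$. Bajpai, Mittal and Giri [3] introduced the explicit scheme IRMGL+Ψ,
$$u_{k+1}=u_k-\alpha_kA^*(Au_k-v^\delta)-\beta_k\Delta^{\sigma}_{u_k}u_k,\qquad u_0=\Psi(v^\delta).\tag{1.3}$$
Here $\Delta_u^\sigma$ is the Laplacian of the graph with weights
$$w_u^\sigma(a,b)=g(a,b)\exp\big(-|u(a)-u(b)|^2/\sigma\big),\tag{1.4}$$
and $g$ depends only on the positions of the pixels $a,b$. In their experiments, very different reconstructors lead to images of similar quality.

The existing theory does not show that the graph leads to the true image. In [3], $\beta_k$ vanishes with the residual. Every solution of (1.1) is therefore a fixed point, and the limit depends on Ψ whenever $m<n$. Later work treats other stopping rules [2] and proves convergence of variational schemes to a solution of (1.1) as $\delta\to0$ [1]. For the related plug-and-play methods with kernel denoisers, the analysis in [18] requires the weights to be frozen after finitely many steps.

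We study (1.3) with constant $\alpha_k$ and $\beta_k$ and with a geometrically decreasing bandwidth $\sigma_k$. The graph is rebuilt at every step, and there is no projection, thresholding or inner minimization. Our results are the following.

- **Recovery from any initial image** (Theorem 3.7). We take a dyadic factor $g$ and assume a restricted isometry condition on quadtrees. For exact data, the iterates converge geometrically to $u^\dagger$, and the weights converge to those of the exact segmentation. For noisy data, a generalized discrepancy principle gives error $O(\delta)$. The parameters do not depend on $s$.
- **Optimal number of measurements** (Theorem 4.1). For Gaussian matrices, this condition holds with high probability when $m\ge Cs\log(en/s)$.
- **The original graph** (Theorem 4.3). With the bounded-radius factor $g$ of [3], order $\sqrt{sn}\log n$ Gaussian measurements suffice.
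- **Separation from TV** (Theorem 4.4). When $n/s$ is large, TV minimization needs at least $cs\log^{3/2}(n/s)$ Gaussian measurements. Thus the dyadic iteration recovers images that TV minimization does not recover from the same data.

Decreasing the bandwidth is the idea of graduated nonconvexity [6]. It was used with Gaussian potentials in [16] and for undersampled imaging in [20]. The closest analysis we know is that of the smoothed $\ell_0$ method for sparse vectors [17], whose sparsity condition involves the full norm of $A$.

The main difficulty is that a Gaussian weight exerts almost no force once a difference exceeds a few multiples of $\sqrt\sigma$. An edge that is cut by mistake is not pulled back. Counting such edges by their energy gives only the bound $\sqrt{sn}\log n$. For the dyadic graph, we show that a square stays almost constant, whatever happens outside it, as long as the back-projected residual is small on it. A maximal inequality in time then bounds the number of squares on which this ever fails. This resembles the counting of wrong selections in orthogonal matching pursuit [22].

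Section 2 fixes notation. Section 3 describes the method and proves the deterministic theorem. Section 4 treats Gaussian measurements and the comparison with TV. Section 5 discusses the limits of the results.

## 2. Preliminaries

Norms are Euclidean. The letters $C,c$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $R$ when the local graph below is used.

### 2.1. Images and graphs

Let $\Omega=\{1,\dots,N\}^2$ with $N=2^J$, $J\ge1$, and let $n=N^2$. A *grid edge* is a pair of horizontally or vertically adjacent pixels. We write $\|\nabla u\|_0$ for the number of grid edges $\{a,b\}$ with $u(a)\ne u(b)$, and $\mathrm{TV}(u)$ for the sum of $|u(a)-u(b)|$ over all grid edges.

Let $g\ge0$ be symmetric, with $g(a,a)=0$ and $\sum_bg(a,b)\le D$. The graph Laplacian is
$$\Delta_u^\sigma z(a)=\sum_bw_u^\sigma(a,b)\big(z(a)-z(b)\big).$$
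It is symmetric and positive semidefinite, and its norm is at most $2D$. Sums over $a,b$ always run over ordered pairs. We use two choices of $g$.

**The local graph.** As in [3], $g(a,b)=1$ if $a\ne b$ and their $\ell^1$ (or $\ell^\infty$) distance is at most an integer $R\ge1$. Otherwise $g(a,b)=0$. We take $D=(2R+1)^2$.

**The dyadic graph.** For $0\le j\le J$, partition $\Omega$ into squares of side $2^j$, called squares of *level* $j$. Let $\chi_j(a,b)=1$ if $a\ne b$ lie in the same square of level $j$, and $\chi_j(a,b)=0$ otherwise. Put
$$g=\sum_{j=1}^Jc_j4^{-j}\chi_j,\qquad c_j=(3/5)^j,\qquad D=3/2.\tag{2.1}$$
This is a hierarchical interaction of the type introduced by Dyson [10].

**Lemma 2.1.** *For each of the two graphs there are a constant $P\ge1$ and a symmetric $p\ge0$, with the same support as $g$, such that for every image $u$,*
$$\sum_bp(a,b)\le P,\qquad\sum_{\substack{u(a)\ne u(b)\\ g(a,b)>0}}\frac{g(a,b)^2}{p(a,b)}\le P\|\nabla u\|_0 .$$
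*For the local graph, $p=g$ and $P$ depends only on $R$. For the dyadic graph, $p\le ng$ and $P=9$.*

*Proof.* Join $a$ to $b$ along the row of $a$ and then the column of $b$. If $u(a)\neq u(b)$, this path contains a jump. In the local graph, the number of such paths through a grid edge is bounded in terms of $R$, which proves the claim.

In the dyadic graph, a grid edge lies on at most $8^j$ paths with $\chi_j(a,b)=1$. Take $p=\sum_j(9/10)^j4^{-j}\chi_j$. Its row sums are at most $9$, and $p\le(3/2)^Jg\le ng$. The Cauchy–Schwarz inequality gives $g^2/p\le\sum_j(2/5)^j4^{-j}\chi_j$. Hence the second sum is at most $\|\nabla u\|_0\sum_j(4/5)^j\le4\|\nabla u\|_0$. ∎

### 2.2. Squares and trees

Let $\mathcal Q$ be the set of squares of levels $1,\dots,J$. Each $Q\in\mathcal Q$ has four children. We write $\bar u_Q$, $\operatorname{var}_Qu$ and $\operatorname{osc}_Qu$ for the mean, the variance and the quantity $\max_Qu-\min_Qu$. We write $\operatorname{gap}_Qu$ for the largest difference between the means on two children of $Q$.

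Let $H_Qu$ equal $\bar u_B-\bar u_Q$ on each child $B$ of $Q$, and $0$ outside $Q$. These Haar projections are mutually orthogonal. Together with the projection onto constants, they sum to the identity. If $Q$ has level $j$, then $\|H_Qu\|^2=4^{j-1}\sum_B(\bar u_B-\bar u_Q)^2$, and so
$$\operatorname{gap}_Qu\le3\cdot2^{-j}\|H_Qu\|.\tag{2.2}$$

A *tree* is a set $T\subseteq\mathcal Q$ that contains all ancestors of its members. Put
$$\mathcal U_T=\{z:H_Qz=0\text{ for all }Q\in\mathcal Q\setminus T\}.$$
This space has dimension $3|T|+1$. We denote the orthogonal projection onto it by $P_T$.

### 2.3. Gaussian estimates

The following results are used only in Section 4. Let $h$ be a standard Gaussian vector and $Z$ an $m\times n$ standard Gaussian matrix. For a compact set $\mathcal S$, put $\omega(\mathcal S)=\mathbb E\max_{z\in\mathcal S}\langle h,z\rangle$.

**(F1)** A $\lambda$-Lipschitz function of $h$ exceeds its mean by more than $x$ with probability at most $e^{-x^2/(2\lambda^2)}$ [11].

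**(F2)** If $\mathcal S$ is a closed subset of the unit sphere, then each of the bounds
$$\min_{z\in\mathcal S}\|Zz\|\ge\sqrt{m-1}-\omega(\mathcal S)-x,\qquad\max_{z\in\mathcal S}\|Zz\|\le\sqrt m+\omega(\mathcal S)+x$$
holds with probability at least $1-e^{-x^2/2}$. This is Gordon's theorem [13] combined with (F1).

**(F3)** For a finite set $B\subset\mathbb Z^2$, let $|\partial B|$ be the number of lattice edges leaving $B$. For a square box of sufficiently large side $\ell$,
$$\mathbb E\max_B\frac{\sum_{a\in B}h_a}{|\partial B|}\ge c(\log\ell)^{3/4},$$
where $B$ runs over the nonempty subsets of the box. Ding and Wirth [9] prove this already for connected $B$.

## 3. The annealed iterative regularization method assisted by the graph Laplacian

Throughout this section, (1.2) and the following assumption hold.

**Assumption 3.1.** $\|\nabla u^\dagger\|_0\le s$, where $s$ is an integer with $1\le s\le n$.

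The next assumption is used only in Theorem 3.7. It is a model-based restricted isometry condition in the sense of [4], with an arbitrary condition number $\kappa\ge1$.

**Assumption 3.2.** For every tree $T$ with $|T|\le S$ and every $z\in\mathcal U_T$,
$$\kappa^{-1}\|z\|^2\le\|Az\|^2\le\|z\|^2 .$$

After rescaling, this follows from the usual restricted isometry property of order $3S+1$ in the Haar basis. It therefore also covers the variable density Fourier sampling of [15].

### 3.1. The method

Fix $\tau\ge2$ and $K\ge1$, and choose the remaining parameters so that
$$0<\alpha\le1,\quad\alpha\|A\|^2\le\tfrac14,\quad\alpha p\le g,\quad\beta=\frac1{8D},\quad q=1-\frac\alpha{36K}.\tag{3.1}$$

> **Algorithm 1 (annealed IRMGL+Ψ).** Set $u_0=\Psi(v^\delta)$ and choose $\sigma_0>0$ with $\sqrt{\sigma_0}\ge\|u_0\|+\|v^\delta\|$. For $k=0,1,\dots$:
>
> 1. Put $\sigma_k=q^{2k}\sigma_0$ and build $\Delta_k=\Delta^{\sigma_k}_{u_k}$.
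> 2. Compute $G_k=\|Au_k-v^\delta\|^2+\frac\beta\alpha\langle u_k,\Delta_ku_k\rangle$.
> 3. If $\delta>0$ and $G_k\le\tau^2\delta^2$, set $k_\delta=k$ and return $u_k$.
> 4. Update $u_{k+1}=u_k-\alpha A^*(Au_k-v^\delta)-\beta\Delta_ku_k$.

If the algorithm does not stop, in particular if $\delta=0$, we set $k_\delta=\infty$.

The graph energy is needed in step 3, because the classical discrepancy principle would accept any $u_0$ that fits the data. The bandwidth has to decrease because, for fixed $\sigma$ and $\beta>0$, a nonconstant $u^\dagger$ is not a fixed point even for exact data.

We use the notation
$$t_k=\sqrt{\sigma_k},\quad\mu_k=t_k/\alpha,\quad e_k=u_k-u^\dagger,\quad r_k=Au_k-v^\delta,\quad d_k=u_k-u_{k+1},$$
and $\psi_t(x)=xe^{-x^2/t^2}$.

### 3.2. Monotonicity estimates

The results of this subsection hold for both graphs. The first lemma bounds the total influence of the jumps of $u^\dagger$ over the whole run, independently of their heights.

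**Lemma 3.3.** *For every $\eta\in(0,1]$ there are numbers $b_k\ge0$ such that*
$$2|\langle u^\dagger,\Delta_ku_k\rangle|\le16\alpha\eta P\|e_k\|^2+\alpha\mu_k^2b_k,\qquad\sum_{k\ge0}b_k\le\frac{Cs}{\eta(1-q)}.$$

*Proof.* For a pair $(a,b)$, put
$$x=u_k(a)-u_k(b),\qquad z=e_k(a)-e_k(b),\qquad X=|u^\dagger(a)-u^\dagger(b)|.$$
The left side is at most $\sum_{a,b}g|\psi_{t_k}(x)|X$. Consider a term with $g>0$ and $X>0$, and note that $|\psi_{t_k}|\le t_k=\alpha\mu_k$.

*Case 1: $\eta pX\le g\mu_k$.* The term is at most $\alpha\mu_k^2\cdot gX/\mu_k$. The sum of $gX/\mu_k$ over all such $k$ is geometric and is at most $g^2/(\eta p(1-q))$.

*Case 2: $\eta pX>g\mu_k$ and $|z|\ge X/2$.* The term is at most $\alpha\eta pX^2\le4\alpha\eta pz^2$.

*Case 3: $\eta pX>g\mu_k$ and $|z|<X/2$.* Now $X/2<|x|<3X/2$, so the term is at most
$$\tfrac32gX^2e^{-X^2/(4t_k^2)}\le\alpha\mu_k^2\cdot C\alpha g\min\{X/t_k,\,t_k/X\}.$$
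The sum of the minimum over all $k$ is at most $2/(1-q)$, and $\alpha g\le g^2/p$ by (3.1).

Let $b_k$ be the sum over all pairs of the coefficients of $\alpha\mu_k^2$ in Cases 1 and 3. The claim follows from Lemma 2.1 and the bound $\sum_{a,b}pz^2\le4P\|e_k\|^2$. ∎

We call an index $k$ *coercive* if
$$\|e_k\|^2\le K\Big(\|Ae_k\|^2+\frac\beta\alpha\langle u_k,\Delta_ku_k\rangle\Big).\tag{3.2}$$
By (1.2), this implies
$$\|e_k\|\le\sqrt K\big(\sqrt{G_k}+\delta\big).\tag{3.3}$$

Define the normalized energy
$$E_k=\frac{\|r_k\|^2}{\mu_k^2}+\frac{\alpha\beta}2\sum_{a,b}g(a,b)\Big(1-e^{-|u_k(a)-u_k(b)|^2/\sigma_k}\Big).$$
The inequalities $ye^{-y}\le1-e^{-y}\le y$, together with (3.1) and the choice of $\sigma_0$, give
$$G_k\le\mu_k^2E_k,\qquad E_0\le2.\tag{3.4}$$

The next lemma combines the usual monotonicity argument for the Landweber iteration [3, 14] with half-quadratic majorization [12].

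**Lemma 3.4.** *There is a constant $C_1\ge2$ such that, if $\ell<k_\delta$ and the indices $0,\dots,\ell$ are coercive, then*
$$\frac{\|e_{\ell+1}\|^2}{\mu_{\ell+1}^2}+E_{\ell+1}+\sum_{k=0}^{\ell}\Big(\frac{\alpha G_k}{\mu_k^2}+\frac{\|d_k\|^2}{\alpha\mu_{k+1}^2}\Big)\le C_1K^2s.\tag{3.5}$$

*Proof.* Let $k\le\ell$. Since $k<k_\delta$, we have $\delta\le\sqrt{G_k}/2$. Hence $\|e_k\|^2\le\frac94KG_k$ by (3.3).

The bounds $\alpha\|A\|^2\le\frac14$ and $\beta\|\Delta_k\|\le\frac14$ give $\|d_k\|^2\le\frac\alpha2G_k$. Moreover,
$$\langle e_k,d_k\rangle\ge\alpha G_k-\alpha\delta\|r_k\|-\beta\langle u^\dagger,\Delta_ku_k\rangle\ge\tfrac\alpha2G_k-|\langle u^\dagger,\Delta_ku_k\rangle|.$$
Expand $\|e_k-d_k\|^2$ and apply Lemma 3.3 with $\eta=1/(288PK)$. This yields
$$\|e_{k+1}\|^2\le\|e_k\|^2-\tfrac38\alpha G_k+\alpha\mu_k^2b_k.$$
Since $(1-q^2)\|e_k\|^2\le\frac\alpha8G_k$, we obtain
$$\|e_{k+1}\|^2\le q^2\|e_k\|^2-\tfrac\alpha4G_k+\alpha\mu_k^2b_k.$$

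Divide by $\mu_{k+1}^2=q^2\mu_k^2$ and sum over $k$. We have $\|e_0\|^2\le\frac92K\mu_0^2$ by (3.4), and $\alpha\sum_kb_k\le CK^2s$. Therefore
$$\frac{\|e_{\ell+1}\|^2}{\mu_{\ell+1}^2}+\sum_{k=0}^\ell\frac{\alpha G_k}{\mu_k^2}\le CK^2s.\tag{3.6}$$

For the other two terms, consider the quadratic function with frozen weights,
$$\tilde G_k(u)=\|Au-v^\delta\|^2+\tfrac\beta\alpha\langle u,\Delta_ku\rangle.$$
Its gradient at $u_k$ is $2d_k/\alpha$, so (3.1) gives $\tilde G_k(u_{k+1})\le G_k-\|d_k\|^2/\alpha$. Apply the inequality $e^{-y}-e^{-y'}\le e^{-y}(y'-y)$ to each pair in $E_{k+1}-E_k$. We get
$$E_{k+1}-E_k\le\frac{\tilde G_k(u_{k+1})}{\mu_{k+1}^2}-\frac{G_k}{\mu_k^2}\le(q^{-2}-1)\frac{G_k}{\mu_k^2}-\frac{\|d_k\|^2}{\alpha\mu_{k+1}^2}.$$
Since $q^{-2}-1\le\alpha$, summation together with (3.4) and (3.6) completes the proof. ∎

**Proposition 3.5.** *Suppose that every integer $0\le k\le k_\delta$ is coercive.*

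*(i) If $\delta=0$, then for all $k\ge1$,*
$$\|u_k-u^\dagger\|\le\alpha^{-1}K\sqrt{C_1s\sigma_0}\;q^k.$$
*Moreover, $w^{\sigma_k}_{u_k}(a,b)$ tends to $g(a,b)$ if $u^\dagger(a)=u^\dagger(b)$, and to $0$ otherwise.*

*(ii) If $\delta>0$, then*
$$k_\delta\le1+\frac{36K}\alpha\log_+\frac{K\sqrt{C_1s\sigma_0}}{\alpha\delta},\qquad\|u_{k_\delta}-u^\dagger\|\le(\tau+1)\sqrt K\,\delta.$$

*Proof.* (i) The error bound is contained in (3.5). The same estimate shows that $\sum_kG_k/\mu_k^2<\infty$. By (3.3), $\|e_k\|/t_k\to0$, which gives the limits of the weights.

(ii) For $k<k_\delta$, (3.4) and (3.5) give $\delta^2<G_k\le C_1K^2s\mu_0^2q^{2k}$. This bounds $k_\delta$. The error bound is (3.3) at $k=k_\delta$. ∎

It remains to prove coercivity along the trajectory.

### 3.3. Stability analysis

For the rest of Section 3 we use the dyadic graph, so $\beta=1/12$. Let $L$ be the smallest positive integer with $4^L\ge n/s$. Then
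$$L\le\log(en/s),\qquad J\le L+\log_4s\le sL.$$

All pixels of a square have the same geometric weights to any pixel outside it. The outside can therefore pull the square apart only through the derivative of $\psi_t$. The ratio $3/5$ in (2.1) makes this effect weaker than the attraction inside the square.

**Lemma 3.6.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $\alpha\le1/(120n)$ and $\theta=\varepsilon^2/L$. Let $T$ be a tree containing all squares of level greater than $L$, and let $\xi_Q\ge0$ satisfy*
$$\sum_{Q\in T'\setminus T}\xi_Q\le\theta\,|T'\setminus T|\quad\text{for every tree }T'\supseteq T.\tag{3.7}$$
*Let $0\le\ell\le k_\delta$, and suppose that for every $Q\in\mathcal Q\setminus T$,*
$$\|H_Qu_0\|^2\le\xi_Qt_0^2,\qquad\|H_QA^*r_k\|^2\le\xi_Q\mu_k^2\quad(0\le k<\ell).$$
*Then*
$$\operatorname{osc}_Qu_k\le t_k/5\quad\text{for all }Q\in\mathcal Q\setminus T\text{ and }0\le k\le\ell.\tag{3.8}$$

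*Proof.* **Step 1: a barrier independent of time.** Put $\gamma=5/6$ and $\Lambda=360$, so that $2^{-j}=c_j\gamma^j$. No descendant of a square outside $T$ belongs to $T$. Set $V_B=0$ for single pixels $B$. For $Q\notin T$ of level $j\ge1$, define recursively
$$W_Q=\frac14\sum_{B\text{ child of }Q}V_B,\qquad y_Q=\Lambda\big(\gamma^j\sqrt{\xi_Q}+W_Q\big),\qquad V_Q=W_Q+y_Q^2.$$
We claim that, for small $\varepsilon$, every nested chain of squares outside $T$ satisfies
$$\sum_{Q\text{ in the chain}}y_Q\le\frac1{10}.\tag{3.9}$$

Fix $Q\notin T$ of level $j$, and let $\operatorname{avg}_i$ denote the average over its subsquares of level $i$. Then
$$V_Q=\sum_{i=1}^j\operatorname{avg}_i(y^2),\qquad\operatorname{avg}_i(W)\le V_Q.$$
Enlarge $T$ by the ancestors of $Q$ and by all subsquares of $Q$ of level at least $i$. This gives a tree with at most $L+2\cdot4^{j-i}$ new squares. By (3.7),
$$\operatorname{avg}_i(\xi)\le\varepsilon^2\big(4^{i-j}+2/L\big).$$
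In particular, $\xi_Q\le3\varepsilon^2$. With $a_j=\gamma^{2j}+1/L$, summing geometric series gives
$$\sum_{i=1}^j\gamma^{2i}\operatorname{avg}_i(\xi)\le5\varepsilon^2a_j,\qquad\sum_{j=1}^La_j\le4.$$

Put $\zeta=20\Lambda^2\varepsilon^2$. We show by induction on $j$ that $V_Q\le\zeta a_j$. We have $W=0$ at level $1$, and the induction hypothesis gives $W\le\zeta a_{i-1}$ at each level $2\le i\le j$. Hence
$$V_Q\le10\Lambda^2\varepsilon^2a_j+2\Lambda^2\sum_{i=2}^j\zeta a_{i-1}\operatorname{avg}_i(W)\le\tfrac12\zeta a_j+8\Lambda^2\zeta V_Q.$$
This closes the induction if $8\Lambda^2\zeta\le\frac12$. The sum in (3.9) is then at most $\Lambda(9\varepsilon+4\zeta)$, which is at most $1/10$ for small $\varepsilon$.

**Step 2: the iteration respects the barrier.** We prove by induction on $k\le\ell$ that
$$\operatorname{gap}_Qu_k\le y_Qt_k\quad\text{for all }Q\in\mathcal Q\setminus T.\tag{3.10}$$
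By telescoping the means along chains, (3.9) and (3.10) imply the bound (3.8) at time $k$. The variance decomposition over children shows that (3.10) also implies $\operatorname{var}_Qu_k\le V_Qt_k^2$.

For $k=0$, (3.10) follows from (2.2). Assume it for some $k<\ell$, and write $u=u_k$ and $t=t_k$. Fix $Q\notin T$ of level $j$. For $i\geq j$, let $Q_i$ be the square of level $i$ that contains $Q$. Define
$$\varphi(x)=\sum_{i=j}^J\frac{c_i}{|Q_i|}\sum_{b\in Q_i}\psi_t\big(x-u(b)\big).$$
Let $B$ be a child of $Q$. Since $\psi_t$ is odd, the terms of (2.1) with level below $j$ contribute nothing to the mean of $\Delta_ku$ over $B$. That mean is therefore the mean of $\varphi(u(a))$ over $a\in B$.

Elementary calculus gives
$$-0.45\le\psi_t'\le1,\qquad|\psi_t''|\le2/t,\qquad\psi_t'(x)\ge0.88\ \text{ for }|x|\le t/5.$$
Also $\sum_{i>j}c_i\le\frac32c_j$ and $\operatorname{osc}_Qu\le t/5$. On the interval $[\min_Qu,\max_Qu]$ we thus have
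$$\frac{c_j}5\le\big(0.88-\tfrac32\cdot0.45\big)c_j\le\varphi'\le\frac52c_j,\qquad|\varphi''|\le\frac{5c_j}t.$$
These bounds use no information about $u$ outside $Q$.

It follows that $x\mapsto x-\beta\varphi(x)$ has Lipschitz constant at most $1-c_j/60$ on this interval. By Taylor's formula, the mean of $\varphi(u(a))$ over $B$ differs from $\varphi(\bar u_B)$ by at most $\frac52c_jV_Bt$. Subtract the updates of the means of two children, and apply (2.2) to $\alpha A^*r_k$. We obtain
$$\operatorname{gap}_Qu_{k+1}\le t\Big[\Big(1-\frac{c_j}{60}\Big)y_Q+3c_j\gamma^j\sqrt{\xi_Q}+10\beta c_jW_Q\Big]\le\Big(1-\frac{c_j}{120}\Big)y_Qt.$$
Finally, $c_j\ge1/n$ gives $1-c_j/120\le1-\alpha\le q$. This proves (3.10) at time $k+1$. ∎

### 3.4. Convergence for exact and noisy data

**Theorem 3.7.** *There are absolute constants $C_0,c_0>0$ with the following property. Let Assumptions 3.1 and 3.2 hold with an integer*
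$$S\ge C_0\kappa^2s\log(en/s).$$
*Run Algorithm 1 on the dyadic graph with $0<\alpha\le c_0/n$ and $K=2\kappa$. Then (3.1) is satisfied, and for every reconstructor Ψ the conclusions of Proposition 3.5 hold. In particular, $u_k\to u^\dagger$ geometrically if $\delta=0$, and for $\delta>0$,*
$$\|u_{k_\delta}-u^\dagger\|\le(\tau+1)\sqrt{2\kappa}\,\delta.$$

*Proof.* We take $c_0=\min\{1/120,\varepsilon/4\}$ and $C_0\ge8$, to be enlarged in Step 4.

**Step 1: large trees.** List a nonempty tree $T'$ in depth-first preorder, and cut the list into consecutive blocks of $\lceil S/2\rceil$ squares, the last possibly shorter. A block together with the ancestors of its first square is a tree. It has at most $S$ squares, because $J\le sL\le S/2$. Applying Assumption 3.2 to each of these trees gives
$$\|P_{T'}A^*f\|^2\le\big(1+2|T'|/S\big)\|f\|^2\quad\text{for all }f\in\mathcal V.\tag{3.11}$$
With $T'=\mathcal Q$ we get $\|A\|^2\le1+n/S\le2n/L$. Together with Lemma 2.1, this verifies (3.1). Since every square lies in a tree with at most $J$ members, we also have $\|AH_Q\|\le1$.

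Let $T^\dagger$ consist of all squares of level greater than $L$ and all squares on which $u^\dagger$ is not constant. This is a tree, and $u^\dagger\in\mathcal U_{T^\dagger}$. A jump lies in at most one square of each level, so
$$|T^\dagger|\le\tfrac13n4^{-L}+sL\le2sL.$$

We prove the following statement by induction for all integers $0\le\ell\le k_\delta$.

> $(\mathrm I_\ell)$ There is a tree $T\supseteq T^\dagger$ with $|T|\le S$ for which (3.8) holds.

**Step 2: $(\mathrm I_\ell)$ implies that $0,\dots,\ell$ are coercive.** Let $k\le\ell$, and write $c_Q=c_j$ for $Q$ of level $j$. By (2.1) and (3.8),
$$\langle u_k,\Delta_ku_k\rangle\ge e^{-1/25}\sum_{Q\notin T}c_Q|Q|\operatorname{var}_Qu_k\ge e^{-1/25}\sum_{Q\notin T}c_Q\|H_Qu_k\|^2.$$
Moreover, $\sum_{Q\in\mathcal Q}c_Q^{-1}=n\sum_j(5/12)^j\le5n/7$. The Cauchy–Schwarz inequality gives
$$\varrho_k:=\sum_{Q\notin T}\|H_Qu_k\|\le\sqrt{n\langle u_k,\Delta_ku_k\rangle}.\tag{3.12}$$
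The vector $(I-P_T)e_k=(I-P_T)u_k$ and its image under $A$ both have norm at most $\varrho_k$. Applying Assumption 3.2 to $P_Te_k$, we find
$$\|e_k\|\le\sqrt\kappa\,\big(\|Ae_k\|+2\varrho_k\big).$$
Since $4n\le\beta/\alpha$, this implies (3.2) with $K=2\kappa$.

**Step 3: a maximal inequality.** Let $\ell\le k_\delta$, and assume $(\mathrm I_{\ell-1})$ if $\ell\ge1$. Define
$$\xi_Q=\frac{\|H_Qu_0\|^2}{t_0^2}+\max_{0\le k<\ell}\frac{\|H_QA^*r_k\|^2}{\mu_k^2},$$
where an empty maximum is $0$. We claim that every tree $T'$ satisfies
$$\sum_{Q\in T'}\xi_Q\le M\Big(1+\frac{2|T'|}S\Big)+\frac\theta4|T'|,\qquad M=C_2\kappa^2s,\tag{3.13}$$
where $C_2\geq1$ is absolute and independent of $C_0$ and $\ell$.

The first terms of the $\xi_Q$ sum to at most $1$, which settles the case $\ell=0$. For $\ell\ge1$, let $T$ be the tree from $(\mathrm I_{\ell-1})$, and put
$$f_k=(AP_Tu_k-v^\delta)/\mu_k\qquad(0\le k<\ell).$$
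By (3.8), every entry of $(I-P_T)u_k$ has modulus at most $t_k$. Hence
$$\|r_k/\mu_k-f_k\|^2\le\|A\|^2n\alpha^2\le2c_0^2/L\le\theta/8.\tag{3.14}$$

From (3.12) we get $\|f_k\|^2\le2G_k/\mu_k^2$. Next, $f_{k+1}=q^{-1}f_k-AP_Td_k/\mu_{k+1}$ and $\|AP_T\|\le1$, so
$$\|f_{k+1}-f_k\|\le\alpha\|f_k\|+\|d_k\|/\mu_{k+1}.$$
By Step 2, Lemma 3.4 applies with $\ell-1$ in place of $\ell$. Together with (3.4), it yields
$$\|f_0\|^2+\sum_{k=0}^{\ell-2}\Big(\alpha\|f_{k+1}\|^2+\alpha^{-1}\|f_{k+1}-f_k\|^2\Big)\le C\kappa^2s.\tag{3.15}$$

Any finite sequence of vectors $x_k$ satisfies $\|x_{k+1}\|^2-\|x_k\|^2\le2\|x_{k+1}\|\,\|x_{k+1}-x_k\|$, and therefore
$$\max_k\|x_k\|^2\le\|x_0\|^2+\sum_k\Big(\alpha\|x_{k+1}\|^2+\alpha^{-1}\|x_{k+1}-x_k\|^2\Big).$$
Apply this to $x_k=H_QA^*f_k$ and sum over $Q\in T'$. By (3.11) and (3.15),
$$\sum_{Q\in T'}\max_{k<\ell}\|H_QA^*f_k\|^2\le C\kappa^2s\big(1+2|T'|/S\big).$$
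Combining this with (3.14) and $\|H_QA^*\|\le1$ proves (3.13).

**Step 4: the next tree.** Choose $C_0\ge8C_2/\varepsilon^2$, so that $S\ge8M/\theta$. Then (3.13) gives
$$\sum_{Q\in T'}(\xi_Q-\theta)\le M-\tfrac\theta2|T'|\quad\text{for every tree }T'.$$
As in cost-complexity pruning [7], let $T^+$ maximize the left side among all trees containing $T^\dagger$. Comparison with $T^\dagger$ shows that the maximum is at least $-\theta|T^\dagger|$. Hence
$$|T^+|\le2M/\theta+2|T^\dagger|\le S/4+4sL\le S.$$
Comparison with larger trees shows that $T^+$ satisfies (3.7). Lemma 3.6 now gives $(\mathrm I_\ell)$ with the tree $T^+$.

This completes the induction. By Step 2, every index $k\le k_\delta$ is coercive, and Proposition 3.5 applies. ∎

## 4. Gaussian measurements and discussion

In this section $A=Z/\sqrt{2m}$, where $Z$ is an $m\times n$ standard Gaussian matrix. In Theorems 4.1 and 4.3, a single draw of $A$ works simultaneously for all images with at most $s$ jumps, all data satisfying (1.2), and all reconstructors Ψ.

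### 4.1. The dyadic graph

**Theorem 4.1.** *Let $1\le s\le n$ and $m\ge Cs\log(en/s)$. With probability at least $1-e^{-cm}$, Algorithm 1 on the dyadic graph, with $\alpha=c_0/n$ and $K=8$, satisfies the conclusions of Proposition 3.5.*

*Proof.* Let $S=\lceil16C_0s\log(en/s)\rceil$. A nonempty tree is determined by listing, in depth-first order, which children of each member belong to it. There are therefore at most $2\cdot16^S$ trees with at most $S$ members.

For each of them, the unit sphere of $\mathcal U_T$ has $\omega\le\sqrt{3S+1}\le\sqrt m/8$ if $C$ is large. By (F2) with $x=\sqrt m/8$, we have $m/2\le\|Zz\|^2\le2m$ on this sphere, except with probability $2e^{-m/128}$. A union bound gives Assumption 3.2 with $\kappa=4$. Now apply Theorem 3.7. ∎

**Remark 4.2 (optimality).** Let $4\le s\le n$, and let $A$ be any matrix with $\|Az\|\le\|z\|$ for all images with at most $s$ jumps. Suppose that some method recovers all these images with error at most $C_*\delta$, for every $\delta>0$.

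Put $\nu=\lfloor s/4\rfloor$. There are at least $(n/4\nu)^{\nu/2}$ sets of $\nu$ pixels whose pairwise intersections have fewer than $\nu/2$ elements [11, Lemma 10.12]. Their normalized indicators have at most $s$ jumps and mutual distances at least $1$. By considering midpoint data, we see that their images under $A$ are $1/C_*$-separated points of the unit ball. Comparing volumes gives
$$m\log(1+2C_*)\ge\tfrac\nu2\log(n/s).$$
Thus the order in Theorem 4.1 cannot be improved for $4\le s\le n/2$.

### 4.2. The local graph

**Theorem 4.3.** *For each $R$ there are constants $C_R,c_R>0$ with the following property. Let $s\geq1$ and $C_R\sqrt{sn}\log n\le m\le n$. With probability at least $1-2e^{-cm}$, Algorithm 1 on the local graph, with $\alpha=c_Rm/(n\log n)$ and $K=8$, satisfies the conclusions of Proposition 3.5.*

*Proof.* By (F2), $\|Z\|\le3\sqrt n$ except with probability $e^{-n/2}$. On this event, (3.1) holds for small $c_R$. Put
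$$\lambda=\frac\beta{3\alpha},\qquad S'=s+\frac{128C_1s}{\alpha\beta}.$$
For a set $F$ of grid edges, let $\mathcal L_F$ be the unweighted Laplacian of the grid with $F$ removed. We first show that, with high probability,
$$\|z\|^2\le8\big(\|Az\|^2+\lambda\langle z,\mathcal L_Fz\rangle\big)\quad\text{for all }z\text{ and all }|F|\le S'.\tag{4.1}$$

The eigenvalues of $\mathcal L_\emptyset$ are
$$4\sin^2\frac{\pi i}{2N}+4\sin^2\frac{\pi j}{2N}\ge\frac{4(i^2+j^2)}n,\qquad0\le i,j<N.$$
Removing $F$ changes $(I+\lambda\mathcal L_\emptyset)^{-1}$ by a matrix of rank at most $|F|$ and norm at most $1$. Therefore
$$\operatorname{tr}(I+\lambda\mathcal L_F)^{-1}\le S'+1+C\lambda^{-1}n\log n.$$
Choose first $c_R$ small and then $C_R$ large. Then this trace is at most $m/128$, and $S'\log(2n+1)\le m/256$.

The set $\mathcal S_F=\{z:\|z\|=1,\ \lambda\langle z,\mathcal L_Fz\rang\le1\}$ lies in the ellipsoid $\langle z,(I+\lambda\mathcal L_F)z\rangle\le2$. Hence
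$$\omega(\mathcal S_F)^2\le2\operatorname{tr}(I+\lambda\mathcal L_F)^{-1}\le m/64.$$
By (F2), $\|Zz\|\ge\sqrt m/2$ on $\mathcal S_F$, except with probability $e^{-m/128}$. Unit vectors outside $\mathcal S_F$ satisfy (4.1) trivially. A union bound over the at most $(2n+1)^{S'}$ sets $F$ proves (4.1), except with probability $e^{-m/256}$.

Now suppose that $E_k\le64C_1s$. Let $F$ consist of the jumps of $u^\dagger$ and the grid edges with $|u_k(a)-u_k(b)|>t_k$. Each edge of the second kind contributes at least $\alpha\beta/2$ to $E_k$, so $|F|\le S'$. On the remaining grid edges, $e_k$ and $u_k$ have the same differences, and the weights exceed $1/3$. Thus (4.1) shows that $k$ is coercive.

The bound on $E_k$ holds for $k=0$ by (3.4). Lemma 3.4 propagates it by induction to all $k\le k_\delta$. Proposition 3.5 therefore applies. ∎

### 4.3. Comparison with total variation

Cai and Xu [8] proved that TV minimization needs polynomially many Gaussian measurements in one dimension. In two dimensions, (F3) gives a smaller gap, which is still unbounded.

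**Theorem 4.4.** *Let $4\le s\le n/C$ and $1\le m\le cs\log^{3/2}(n/s)$. Let $u^\dagger$ be the indicator of a fixed set of $\nu=\lfloor s/4\rfloor$ pairwise nonadjacent interior pixels. With probability at least $1-3e^{-m/2}$, there is an image $z$ with*
$$Az=Au^\dagger,\qquad\mathrm{TV}(z)\le\tfrac12\mathrm{TV}(u^\dagger).$$

*Proof.* For large $C$ and $c\le1$, we have $n/m\ge\sqrt{n/s}$. Choose $m$ disjoint square boxes in $\Omega$, each of side at least $\frac14\sqrt{n/m}$. Let $\mathcal Z$ be the convex hull of the images
$$\frac1m\sum_{i=1}^m\frac{\mathbf 1_{B_i}}{|\partial B_i|},$$
where $B_i$ is a nonempty subset of the $i$th box.

Every $z\in\mathcal Z$ has $\mathrm{TV}(z)\le1$. The isoperimetric inequality $16|B|\le|\partial B|^2$ gives $\|z\|\le1/(4\sqrt m)$. By (F3), there is an absolute constant $c'>0$ such that
$$\omega:=\omega(\mathcal Z)\ge c'\log^{3/4}(n/s)\ge4.$$

We now use the net argument from the proof of Dvoretzky's theorem. Let $\phi(y)=\max_{z\in\mathcal Z}\langle Zz,y\rangle$. For a fixed unit vector $y$, (F1) gives $|\phi(y)-\omega|\le1$, except with probability $2e^{-8m}$. Take a union bound over a $\frac14$-net of the sphere with at most $9^m$ points. Since $\phi$ is sublinear, on the whole sphere we obtain
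$$\phi\le\tfrac43(\omega+1),\qquad\phi\ge\omega-1-\tfrac13(\omega+1)\ge\omega/3.$$
The convex set $Z\mathcal Z$ therefore contains the centered ball of radius $\omega/3$.

By (F1), $\|Zu^\dagger\|\le2\sqrt{m\nu}$, except with probability $e^{-m/2}$. Hence some $z$ satisfies $Zz=Zu^\dagger$ and $\mathrm{TV}(z)\le6\sqrt{m\nu}/\omega$. For small $c$, this is at most $2\nu=\frac12\mathrm{TV}(u^\dagger)$. ∎

For $s\ge4$ and large $n/s$, the range
$$Cs\log(en/s)\le m\le cs\log^{3/2}(n/s)$$
is nonempty. In this range, with high probability, the dyadic iteration recovers every image with at most $s$ jumps, while TV minimization fails on the image of Theorem 4.4.

### 4.4. Computational cost

In Theorem 4.1, the error bound is halved every $O(n)$ steps. A direct evaluation of the dyadic Laplacian costs $O(n^2)$ operations. In Theorem 4.3, the bound is halved every $O((n/m)\log n)$ steps, and the Laplacian costs $O(n)$ operations. Each step also applies $A$ and $A^*$ once.

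We claim no advantage in running time over the combinatorial methods [4, 21]. The constants have not been optimized, and we report no numerical experiments.

## 5. Concluding remarks

Under the measurement conditions above, a graph Laplacian rebuilt from its own iterates identifies a piecewise constant image from underdetermined data, whatever the initial reconstruction. For the dyadic graph and Gaussian matrices, it needs only the optimal order of measurements, which TV minimization does not attain.

The results have three limits. Assumption 3.2 gives nothing useful for unpreconditioned tomography or Gaussian deblurring, whose restricted condition numbers grow with the resolution. The large initial bandwidth makes Ψ irrelevant, so the theorems do not quantify the benefit of a good reconstructor. Finally, we do not know whether the bound $\sqrt{sn}\log n$ for the local graph can be lowered.
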